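# Gradient Complexity on an Unknown Active Subspace: Randomized Secants for Composite Problems with Stable Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the gradients of $f$ needed to minimize $f+g$ on $\mathbb R^n$, where $g$ is a known closed convex function and good solutions lie on an unknown low-dimensional subspace.

For every convex quadratic $f$, a randomized method matches the objective value of the best $s$-sparse vector in a given ball, to normalized accuracy $\varepsilon$ and with constant probability, after $O(s\log(n/(s\varepsilon)))$ gradient calls. No assumption is made on conditioning, restricted eigenvalues, or strict complementarity. This follows from a theorem for arbitrary priors, which also covers total-variation and low-rank models. At an extra factor $O(\kappa^3\log 2\kappa)$, the theorem holds for nonquadratic $f$ whose curvature lies everywhere between $M$ and $\kappa M$, for an unknown $M\succeq0$.

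We prove three lower bounds at inverse-polynomial accuracy. Quadratics require $\Omega(s)$ calls. Deterministic methods require $\Omega(n)$ calls even for a lasso problem with a $1$-sparse solution. Randomized methods also require $\Omega(n)$ calls with $s=1$ if $\kappa$ may be polynomial in $n$. Only oracle calls are counted: arithmetic is exact, and the work between calls is exponential in $s$.

## 1. Introduction

The problem is

$$
\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),
\tag{1.1}
$$

with $f$ convex and differentiable and $g$ proper, closed, and convex. A *call* at $x\in\mathbb R^n$ returns $f(x)$ and $\nabla f(x)$. The function $g$ is known, and all other computation is free.

Maharramov [1] treats (1.1) by Douglas–Rachford splitting with a persistent quasi-Newton model. His local analysis rests on an attractive principle. The regularizer selects an active structure, and curvature has to be learned only on the subspace generated by that structure. The analysis is asymptotic, and it starts after the structure has been identified.

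We ask whether the principle holds for the total gradient count. Take a lasso problem whose solution has $s$ nonzero entries. With the support known, $s+1$ gradients determine the solution. With the support unknown, $n+1$ gradients recover the whole Hessian. We show that randomized methods achieve the first count up to a logarithmic factor, for every Hessian, while deterministic methods need a constant fraction of the second.

The upper bounds use one hypothesis. Write $\|x\|_M^2=\langle x,Mx\rangle$.

**Assumption 1.1 (stable curvature).** There are a known $\kappa\ge1$ and an unknown $M\succeq0$ such that, for all $x,y\in\mathbb R^n$,

$$
\tfrac12\|y-x\|_M^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\kappa2\|y-x\|_M^2 .
\tag{1.2}
$$

Every convex quadratic has $\kappa=1$, even if it is singular. A loss $\sum_i\varphi_i(\langle a_i,x\rangle)$ with $0<\mu\le\varphi_i''\le L$ has $\kappa=L/\mu$, whatever the vectors $a_i$.

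There are three results.

1. **Convergence governed by a prior.** Under Assumption 1.1, let $\pi$ be a compactly supported prior for which $g$ is integrable. The method competes with any set $B$ at a linear rate, after a delay proportional to $\log(1/\pi(B))$. The rate and the proportionality constant depend only on $\kappa$ (Theorem 3.1).
2. **Unknown active subspaces.** For quadratic $f$, competing with any of $L$ subspaces of dimension $d\ge1$ inside a ball costs $O(\log L+d\log(1/\varepsilon))$ calls (Section 4).
3. **Obstructions.** At inverse-polynomial accuracy, the sparse bound for quadratics is optimal up to a factor $O(\log n)$. Neither randomization nor a polynomial dependence on $\kappa$ can be removed (Theorem 5.1).

Three bodies of work are closest. The first concerns sparse solutions. Manifold identification gives local rates [1, 2]. Global linear rates are known under restricted strong convexity, and they depend on the restricted constants [3, 4]. Without that assumption, the bounds we know are at least linear in $n$, polynomial in $1/\varepsilon$ as for the $\ell_1$ ball [5], or dependent on the Hessian spectrum [6].

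The second is sketching. If the Hessian is $X^\top X$ and the factor $X$ can be sampled, its action on all structured directions can be estimated at once [7]. A gradient oracle supplies no such factor. Matrix–vector bounds for finite families are studied in [8], but the structure there is imposed on the matrix. Here the matrix is arbitrary.

The third is the center-of-gravity method [9]. It works for log-concave priors, since a cut through the mean removes a fixed fraction of their mass [10]. A prior on sparse vectors has no such property. We repair the method with ideas from weighted majority [11], aggregation by mixtures [12], and randomized covariance scores for outlier removal [13]. The new step is a recursion showing that rounds which remove little mass still contract a potential.

Section 2 defines the method, and Section 3 proves convergence. Section 4 treats active subspaces, and Section 5 proves the lower bounds. Section 6 states the limitations. Appendix A contains two Gaussian estimates.

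## 2. Prior filtering with randomized secants

### 2.1. Notation and parameters

Let $\pi$ be a compactly supported probability measure on $\mathbb R^n$ for which $g$ is integrable. We call points $\xi$ *candidates*. The method keeps positive weights $w_t(\xi)$, with $w_0\equiv1$. Set

$$
W_t=\int w_t\,d\pi,\qquad dP_t=\frac{w_t\,d\pi}{W_t}.
$$

Integration against $P_t$ is written $E_t$. The mean of $P_t$ is $m_t$ and its covariance is $S_t$. The symbols $\mathbb P$ and $\mathbb E$ refer to the random choices of the method. The parameters are

$$
\beta=\frac1{256\kappa^2},\quad
\eta=\frac{10^{-8}}{\kappa^{5}},\quad
\ell=\Big\lceil11\log\frac{600\kappa^2}{\eta}\Big\rceil,\quad
J=\Big\lceil\frac{7000\kappa^2}{\eta}\Big\rceil .
\tag{2.1}
$$

Call a symmetric matrix $H$ *admissible* if $M\preceq H\preceq\kappa M$. These matrices form a compact convex set. By (1.2), $\nabla f$ is Lipschitz. Mollifications of $f$ also satisfy (1.2), so their Hessians are admissible, and their gradients converge uniformly to $\nabla f$. Averaging Hessians along a segment and passing to the limit gives

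$$
\nabla f(y)-\nabla f(x)=H(y-x)\quad\text{for some admissible }H=H(x,y).
\tag{2.2}
$$

For $S,H\succeq0$, put

$$
\Psi(S,H)=(\operatorname{tr}SHSH)^{1/2}=\|S^{1/2}HS^{1/2}\|_F .
$$

This is symmetric in its arguments and nondecreasing in each. It bounds the operator norm of $H^{1/2}SH^{1/2}$. Hence, for admissible $H$,

$$
\Psi(S,M)\le\Psi(S,H)\le\kappa\Psi(S,M),\qquad
\|S^{1/2}Hx\|^2\le\kappa\,\Psi(S,H)\,\|x\|_M^2 .
\tag{2.3}
$$

### 2.2. The linear score

A call at $m_t$ determines

$$
U_t=f(m_t)+E_tg,\qquad
u_t(\xi)=\langle\nabla f(m_t),\xi-m_t\rangle+g(\xi)-E_tg .
$$

We have $E_tu_t=0$, and Jensen's inequality gives $F(m_t)\le U_t$. By (1.2),

$$
u_t(\xi)+\tfrac12\|\xi-m_t\|_M^2\le F(\xi)-U_t\le F(\xi)-F(m_t).
\tag{2.4}
$$

A candidate for which the left side is nonnegative is no better than $m_t$. An ordinary cutting plane drops the unknown quadratic term. We replace that term by a random score $r_t(\xi)$, which is a lower bound for it with high probability.

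### 2.3. The algorithm

**Algorithm 2.1.** For $t=0,1,\dots,N-1$:

1. Call the oracle at $m_t$ and form $u_t$.
2. Draw $j$ uniformly from $\{1,\dots,J\}$ and put $h=2^{-j/2}$. Draw independent standard Gaussian vectors $\zeta,z_1,\dots,z_\ell$. Form the secants
$$
y_i=\frac{\nabla f\big(m_t+S_t^{1/2}(\sqrt{1-h^2}\,\zeta+hz_i)\big)-\nabla f\big(m_t+S_t^{1/2}\zeta\big)}{h}.
$$
3. Set
$$
q_t(\xi)=\frac1\ell\sum_{i=1}^\ell\langle y_i,\xi-m_t\rangle^2,\qquad
r_t(\xi)=\frac{q_t(\xi)}{24\kappa\sqrt{E_tq_t}},
$$
with $r_t\equiv0$ if $E_tq_t=0$.
4. Set $w_{t+1}=\beta w_t$ where $u_t+r_t\ge0$, and $w_{t+1}=w_t$ elsewhere.

Return the point $x_N\in\{m_0,\dots,m_{N-1}\}$ with the least value of $F$.

A round costs $\ell+2=O(\log2\kappa)$ calls, and its secants are shared by all candidates.

**Remark 2.2.** For quadratic $f$, step 2 can be replaced by $y_i=\nabla f(m_t+S_t^{1/2}z_i)-\nabla f(m_t)$. More generally, if $f$ is $C^2$ and Hessian products are available, one can take $y_i=\nabla^2f(m_t)S_t^{1/2}z_i$. In both cases Lemma 3.2 holds with $D=0$. The remaining proof then needs admissible Hessians only on the convex hull of the support of $\pi$.

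## 3. Global convergence governed by the prior

The theorem comes first, followed by the three estimates that prove it. Accuracy is measured against

$$
V:=\int(F-U_0)_+\,d\pi\le\int F\,d\pi-\inf F .
$$

**Theorem 3.1.** Let Assumption 1.1 hold, and let $\pi$ be compactly supported with $g$ integrable. Fix a Borel set $B$ with $\pi(B)>0$, a number $\delta\in(0,1)$, and $N\ge1$. With probability at least $1-\delta$, Algorithm 2.1 returns a point satisfying

$$
F(x_N)-\sup_BF\le4V\,2^{-N}\big(\delta\,\pi(B)\big)^{-6001\kappa^3}.
\tag{3.1}
$$

In particular, for $\varepsilon\le1/2$, the bound $F(x_N)\le\sup_BF+\varepsilon V$ is reached with that probability after

$$
O\Big(\log(2\kappa)\Big[\kappa^3\log\frac1{\delta\,\pi(B)}+\log\frac1\varepsilon\Big]\Big)
\tag{3.2}
$$

calls. The implied constant is absolute.

The algorithm does not use $B$, $\delta$, $\varepsilon$, or $M$.

The proof follows the curvature spread and the linear spread of $P_t$:

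$$
\Phi_t=\Psi(S_t,M),\qquad \Delta_t=E_t(u_t)_+=E_t(u_t)_- .
$$

In the three lemmas we fix a round, condition on the earlier rounds, and drop the index $t$. A prime denotes round $t+1$. Put

$$
\varphi=w'/w\in\{\beta,1\},\qquad p=E\varphi=W'/W,\qquad\theta=1-p .
$$

Thus $\theta$ is the fraction of mass removed. A covariance is dominated by the second moment about any point, so

$$
S'\preceq\frac1pE\big[\varphi\,(\xi-m)(\xi-m)^\top\big]\preceq\frac Sp,
\qquad p\Phi'\le\Phi .
\tag{3.3}
$$

### 3.1. Proof step 1: the secants act like one matrix

**Lemma 3.2.** There is an admissible $H$, depending on $(\zeta,h)$ but not on the $z_i$, such that

$$
D(\xi):=\frac1\ell\sum_{i=1}^\ell\langle y_i-HS^{1/2}z_i,\xi-m\rangle^2
$$

satisfies

$$
\mathbb E\,D(\xi)\le\frac{6\kappa^2}J\,\Phi\,\|\xi-m\|_M^2\quad\text{for every }\xi,
\qquad
\mathbb E\,[ED]\le\frac{6\kappa^2}J\,\Phi^2 .
$$

*Proof.* First let $f$ be smooth, and take

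$$
H=\mathbb E\big[\nabla^2f\big(m+S^{1/2}(\sqrt{1-h^2}\,\zeta+hz_1)\big)\,\big|\,\zeta,h\big].
$$

Apply Lemma A.2 to $\psi(\zeta)=\langle\nabla f(m+S^{1/2}\zeta),\xi-m\rangle$. With $H_\zeta=\nabla^2f(m+S^{1/2}\zeta)$, it gives

$$
\mathbb E\,D(\xi)\le\frac6J\,\mathbb E\,\|S^{1/2}H_\zeta(\xi-m)\|^2 .
$$

The average of this squared norm over $\xi$ is $\Psi(S,H_\zeta)^2$. Both claims now follow from (2.3).

For general $f$, mollify. For smooth $f$, Gaussian integration by parts gives $HS^{1/2}=\mathbb E[y_1z_1^\top\mid\zeta,h]$. The secants converge uniformly under mollification, and therefore so does this matrix. By compactness, its limit again has the form $HS^{1/2}$ with $H$ admissible. The two bounds pass to the limit. ∎

### 3.2. Proof step 2: the score is safe and reduces the curvature spread

**Lemma 3.3.**

(a) For every $\xi$, $\ \mathbb P\big(r(\xi)>\tfrac12\|\xi-m\|_M^2\big)\le\eta$.

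(b) With probability at least $1-\eta$,

$$
p\Phi'\le\tfrac14\Phi+288\kappa^2\Delta .
\tag{3.4}
$$

*Proof.* If $\Phi=0$, then $HS^{1/2}=0$ for every admissible $H$. Hence $r\equiv0$ by (2.2), and $\Phi'=0$ by (3.3). So assume $\Phi>0$.

Take $H$ from Lemma 3.2 and put

$$
\Psi=\Psi(S,H),\quad
\rho(\xi)=\|S^{1/2}H(\xi-m)\|,\quad
\bar q(\xi)=\frac1\ell\sum_i\langle HS^{1/2}z_i,\xi-m\rangle^2 .
$$

Then $E\rho^2=\Psi^2$. Given $(\zeta,h)$, the variable $\bar q(\xi)$ is distributed as $\rho(\xi)^2\chi^2_\ell/\ell$. Diagonalizing the quadratic form $E\bar q$ shows that $E\bar q/\Psi^2$ is a convex combination of $\chi_\ell^2/\ell$ variables.

Let $\mathcal G$ be the event on which

$$
\tfrac12\Psi^2\le E\bar q\le2\Psi^2,\qquad
ED\le\frac{\Phi^2}{512},\qquad
E\big[\rho^2\mathbf 1_{\{\bar q<\rho^2/2\}}\big]\le\beta\Psi^2 .
$$

Lemma A.1, Lemma 3.2, and Markov's inequality give

$$
\mathbb P(\mathcal G^c)\le(2+256\kappa^2)e^{-\ell/11}+3072\kappa^2/J .
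$$

By the triangle inequality, $|\sqrt{Eq}-\sqrt{E\bar q}|\le\sqrt{ED}$. Since $\Phi\le\Psi$, on $\mathcal G$ we have

$$
\tfrac12\Psi\le\sqrt{Eq}\le\tfrac32\Psi .
\tag{3.5}
$$

For (a), suppose that $\mathcal G$ holds, that $\bar q(\xi)\le2\rho(\xi)^2$, and that $D(\xi)\le\Phi\|\xi-m\|_M^2$. By (2.1), the probability that one of these conditions fails is at most

$$
259\kappa^2e^{-\ell/11}+3078\kappa^2/J\le\eta .
$$

When all three hold, (2.3) gives

$$
q(\xi)\le2\bar q(\xi)+2D(\xi)\le6\kappa\Psi\|\xi-m\|_M^2 .
$$

Together with (3.5), this yields $r(\xi)\le\frac12\|\xi-m\|_M^2$.

For (b), work on $\mathcal G$. By (3.3),

$$
p^2\Phi'^2\le p^2\operatorname{tr}(S'HS'H)\le E[\varphi\rho^2].
$$

Where $\varphi=1$ we have $r\le u_-$, so (3.5) and (2.3) give $q\le36\kappa^2\Phi\,u_-$. If also $\bar q\ge\rho^2/2$, then

$$
\rho^2\le4q+4D\le144\kappa^2\Phi\,u_-+4D .
$$

The set where $\varphi=\beta$ contributes at most $\beta\Psi^2$ to $E[\varphi\rho^2]$. So does the set where $\bar q<\rho^2/2$. Therefore

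$$
p^2\Phi'^2\le2\beta\Psi^2+4ED+144\kappa^2\Phi\Delta
\le\frac{\Phi^2}{64}+144\kappa^2\Phi\Delta .
$$

Take square roots and use $12\kappa\sqrt{\Phi\Delta}\le\Phi/8+288\kappa^2\Delta$. ∎

### 3.3. Proof step 3: small cuts leave a small linear spread

**Lemma 3.4.** For every outcome,

$$
p\Delta'\le(\beta+2\theta')\Delta+\kappa(\theta+\theta')\Phi .
\tag{3.6}
$$

*Proof.* Moving the linear score to the new mean gives the identity

$$
u'=u-E'u+c,\qquad c(\xi)=\langle\nabla f(m')-\nabla f(m),\xi-m'\rangle .
\tag{3.7}
$$

Every candidate with $u>0$ is discounted. Hence $E'u_+=\beta\Delta/p$. Also $-E'u\le\Delta/p$.

Next, $m'-m=E[(\varphi-p)(\xi-m)]/p$. The variance of $\varphi$ is at most $p\theta$, and the covariance of $M^{1/2}\xi$ has operator norm at most $\Phi$. Cauchy–Schwarz gives $\|m'-m\|_M^2\le\Phi\theta/p$. By (2.2), (2.3), and (3.3),

$$
E'c^2\le\kappa^2\Phi'\|m'-m\|_M^2\le\kappa^2\Phi^2\theta/p^2 .
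$$

The set $\{u'>0\}$ is discounted in the next round, so

$$
P'(u'>0)\le\frac{\theta'}{1-\beta}\le2\theta' .
$$

Integrating (3.7) over this set gives

$$
p\Delta'\le\beta\Delta+2\theta'\Delta+\kappa\sqrt{2\theta\theta'}\,\Phi ,
$$

which implies (3.6). ∎

*Proof of Theorem 3.1.* Put

$$
\Gamma=1000\kappa^2,\qquad X_t=W_t(\Phi_t+\Gamma\Delta_t).
$$

Let $e_t$ be the indicator that (3.4) fails in round $t$. Add $\Gamma$ times (3.6) to (3.4), or to $p\Phi'\le\Phi$ when $e_t=1$. Since $288\kappa^2+\Gamma\beta\le\Gamma/3$,

$$
X_{t+1}\le3^{e_t-1}\exp\big(3000\kappa^3(\theta_t+\theta_{t+1})\big)X_t .
$$

Because $W_N=\prod_{t<N}(1-\theta_t)$, we have $\sum_{t<N}\theta_t\le\log(1/W_N)$. By (2.4),

$$
\Phi_0\le\operatorname{tr}(S_0M)\le2V,\qquad\Delta_0\le V .
$$

Iterating the recursion yields

$$
X_{N-1}\le(2+\Gamma)\,V\,3^{1-N}\,3^{\sum_{t<N}e_t}\,W_N^{-6000\kappa^3}.
\tag{3.8}
$$

Let $\gamma=F(x_N)-\sup_BF$. We may assume $\gamma>0$. By (2.4), every $\xi\in B$ satisfies

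$$
u_t(\xi)+\tfrac12\|\xi-m_t\|_M^2\le-\gamma\qquad(t<N).
\tag{3.9}
$$

Such a candidate is discounted only when $r_t(\xi)>\frac12\|\xi-m_t\|_M^2$. Let $b_t$ be the fraction of $B$, measured by $\pi$, on which this last inequality holds. Jensen's inequality gives

$$
\omega:=\int_Bw_N\,d\pi\ge\pi(B)\,\beta^{\sum_{t<N}b_t}.
$$

Clearly $W_N\ge\omega$, and (3.9) gives $X_{N-1}\ge\Gamma\gamma\omega$. With $Y=\prod_{t<N}3^{e_t}\beta^{-b_t}$, inequality (3.8) becomes

$$
\gamma\le4V\,3^{-N}\big(Y/\pi(B)\big)^{6001\kappa^3}.
\tag{3.10}
$$

It remains to bound $Y$. The variables $e_t$ and $b_t$ are defined for every outcome and lie in $[0,1]$. By Lemma 3.3, each has conditional mean at most $\eta$. Convexity gives

$$
3^{e_t}\beta^{-b_t}\le(3/\beta)^{\max(e_t,b_t)}\le1+\frac3\beta(e_t+b_t).
$$

Hence $\mathbb EY\le\exp(6\eta N/\beta)$. With probability at least $1-\delta$, therefore, $Y\le\delta^{-1}\exp(6\eta N/\beta)$. Finally, $6001\kappa^3\cdot6\eta/\beta<0.1$ and $e^{0.1}/3<1/2$. Substitution in (3.10) proves (3.1). Multiplying the required number of rounds by $\ell+2$ gives (3.2). ∎

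## 4. Unknown active subspaces

A cover of the possible active structures defines a prior. No regularity of $g$ beyond closed convexity is needed.

**Corollary 4.1 (gradient count).** Let Assumption 1.1 hold, and suppose $\|\nabla f(x)\|\le G$ for $\|x\|\le R$. Let $\mathcal M_1,\dots,\mathcal M_K$ be subsets of this ball, each meeting $\operatorname{dom}g$. Fix $\varepsilon\in(0,1/2]$, and suppose that $\mathcal N_k$ balls of radius $\varepsilon R/8$ cover $\mathcal M_k$.

There is a finitely supported prior, determined by $g$, the sets, $G$, $R$, and $\varepsilon$, with the following property. For each $k$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2.1 reaches

$$
F(x_N)\le\inf_{\mathcal M_k}F+\varepsilon GR
$$

after

$$
O\Big(\log(2\kappa)\Big[\kappa^3\Big(k+\log\frac{\mathcal N_k}\delta\Big)+\log\frac1\varepsilon\Big]\Big)
$$

calls.

*Proof.* The function $g$ is bounded below on bounded sets. In each covering ball that meets $\mathcal M_k\cap\operatorname{dom}g$, choose a representative of the intersection whose $g$-value is within $\varepsilon GR/4$ of the infimum there. The best representative for $\mathcal M_k$ has objective at most $\inf_{\mathcal M_k}F+\varepsilon GR/2$.

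Give each representative mass $2^{-k}/\mathcal N_k$ and normalize. Normalization does not decrease any mass.

Let $\xi_0$ have the least $g$-value among all representatives. Transfer to $\xi_0$ the mass of every representative with $g>g(\xi_0)+2GR$. Each transfer lowers the objective, since $f$ varies by at most $2GR$ on the ball. For the resulting prior, $V\le4GR$.

Apply Theorem 3.1 with accuracy $\varepsilon/8$, taking $B$ to consist of the best representative for $\mathcal M_k$ or its replacement. ∎

A $d$-dimensional ball of radius $R$ is covered by $(17/\varepsilon)^d$ balls of radius $\varepsilon R/8$. For quadratic $f$ and fixed $\delta$, this gives the following counts, with $d,s,r\ge1$.

| Comparison set inside the ball | Gradient calls |
|---|---|
| Union of $L$ affine subspaces of dimension $d$ | $O(\log L+d\log(1/\varepsilon))$ |
| $s$-sparse vectors in $\mathbb R^n$ | $O(s\log(n/(s\varepsilon)))$ |
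| Signals with at most $s\le m$ jumps on a connected graph with $m$ edges | $O(s\log(m/(s\varepsilon)))$ |
| $n_1\times n_2$ matrices of rank at most $r$ | $O(r(n_1+n_2)\log(1/\varepsilon))$ |

The third set lies in $\binom ms$ subspaces of dimension at most $s+1$. The fourth row uses [14, Lemma 3.1]: the matrices of rank at most $r$ and unit Frobenius norm have a $\tau$-net of size $(9/\tau)^{(n_1+n_2+1)r}$. One also discretizes the norm.

Indexing the sets by $k=s$ or $k=r$ shows that the sparsity or rank need not be known.

If $\mathcal M_k$ contains a minimizer $x_\star$, the corollary solves (1.1) to accuracy $\varepsilon GR$. If $F$ is also $\sigma$-strongly convex, then $\|x_N-x_\star\|^2\le2\varepsilon GR/\sigma$. Conditioning thus enters the cost of a small solution error only through a logarithm.

## 5. Three obstructions

In this section $n\ge200$ and $\varepsilon=10^{-10}n^{-8}$. A method *fails* if its output $x$ has $F(x)>\min F+\varepsilon GR$. For quadratics with an $s$-sparse minimizer in the ball, Corollary 4.1 avoids failure with probability $0.9$ using $O(s\log n)$ calls.

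**Theorem 5.1.** In each statement below, $g$, $G$, and $R$ are fixed in advance and known to the method. The instance has $\|\nabla f\|\le G$ on the ball of radius $R$, and $F$ has an $s$-sparse minimizer in that ball.

(a) Let $200\le s\le n$ and $g=0$. Every randomized method with at most $s/100-1$ calls fails with probability greater than $1/2$ on some convex quadratic $f$.

(b) Let $s=1$ and $g=\lambda\|\cdot\|_1$ with $0\le\lambda\le1/(4n)$. Every deterministic method with fewer than $n/2-1$ calls fails on some strictly convex quadratic $f$.

(c) Let $s=1$ and let $g$ be the indicator of the probability simplex. Every randomized method with at most $n/10$ calls fails with probability greater than $1/2$ on some $f$ satisfying Assumption 1.1 with $\kappa=O(n^8)$.

Part (b) separates $O(\log n)$ randomized calls from $\Omega(n)$ deterministic calls. It applies to every deterministic curvature update, including those in [1].

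### 5.1. The active dimension must be paid for

Part (a) is a variant of the bound of Braverman, Hazan, Simchowitz, and Woodworth [15]. We use their conditional Wishart lemma. Let $A=ZZ^\top$ with $Z$ a standard Gaussian $s\times s$ matrix, and suppose $A$ has been applied to $t$ adaptively chosen orthonormal vectors. Given these data, the Schur complement of the queried block has the same law as $A$ with $s$ replaced by $s-t$.

*Proof of (a).* Let $f(x)=\frac12x^\top Ax-x_1$, acting on the first $s$ coordinates. Count the output as one more query and orthonormalize the queries.

Let $\mathcal E_t$ be the squared $A$-distance from $A^{-1}e_1$ to the span of the first $t$ queries. Block elimination gives $\mathcal E_t=b^\top C^{-1}b$, where $C$ is the Schur complement and the reduced right-hand side $b$ is determined by the data. For the next unit query $v$,

$$
1-\frac{\mathcal E_{t+1}}{\mathcal E_t}
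=\frac{\langle v,b\rangle^2}{(b^\top C^{-1}b)(v^\top Cv)}
\le\frac{\|b\|^2}{b^\top C^{-1}b}\cdot\frac1{v^\top Cv}.
$$

The two factors are conditionally distributed as $\chi_1^2$ and $1/\chi^2_{s-t}$. By Cauchy–Schwarz, their product has mean at most $\sqrt3/(s-t-4)\le2/s$.

There are at most $s/100$ steps. By Markov's inequality, the final $\mathcal E_t$ is at least $\mathcal E_0/2$, except with probability $1/25$.

Each diagonal entry of $A^{-1}$ is distributed as $1/\chi_1^2$, and $\mathbb P(\chi_1^2\le a)\le\sqrt a$. Thus each of

$$
\mathcal E_0\ge1/25,\qquad\operatorname{tr}A^{-1}\le625s^3,\qquad\operatorname{tr}A\le25s^2
$$

fails with probability at most $1/25$. Take $R=625s^3$ and $G=26s^2R$. With probability at least $21/25$, the instance obeys these bounds and the objective gap is at least $1/100>\varepsilon GR$. Averaging gives a fixed instance on which the method fails with at least that probability. ∎

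### 5.2. Deterministic methods cannot exploit the active subspace

The construction embeds the classical quadratic chain [9, 16] so that one coordinate vector solves it. The determinant argument below is familiar from online row sampling [17]. Write $v_K$ for the restriction of $v$ to the coordinates in $K$.

**Lemma 5.2.** Let $\mathcal V_1\subseteq\mathcal V_2\subseteq\cdots$ be subspaces of $\mathbb R^n$ with $\dim\mathcal V_t\le t$, revealed one at a time. One can choose nested coordinate sets $K_t$ online so that $|K_t|\le2t$ and

$$
\|v_{K_t}\|\ge\frac{\|v\|}{2n}\qquad(v\in\mathcal V_t).
\tag{5.1}
$$

*Proof.* While a unit vector $v\in\mathcal V_t$ violates (5.1), add a coordinate $i$ with $v_i^2\ge1/n$. It cannot already belong to the current set $K$.

Let $\Pi_K$ and $\Pi_{\mathcal V}$ be the orthogonal projectors, and let the columns of $Q$ be an orthonormal basis of $\mathcal V=\mathcal V_t$. The quantity

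$$
\det(I+4n^2\Pi_K\Pi_{\mathcal V}\Pi_K)=\det(I+4n^2Q^\top\Pi_KQ)
$$

is nondecreasing in $\mathcal V$ and is at most $(1+4n^2)^t\le(1+2n)^{2t}$. By the determinant lemma and Cauchy–Schwarz, adding $i$ multiplies it by at least

$$
1+\frac{4n^2v_i^2}{1+4n^2\|v_K\|^2}\ge1+2n .
$$

So at most $2t$ coordinates are added. ∎

*Proof of (b).* Count the output as the last query. The queries are then $x_1,\dots,x_T$ with $2T<n$. Put $\mathcal V_t=\operatorname{span}\{x_1,\dots,x_t\}$ and $b_0=\mathbf 1$.

When $x_t$ is announced, choose $K_t$ by Lemma 5.2. Then choose two vectors supported on $K_t$:

- a vector $c_t$ with $\|c_t\|\le2n^{3/2}$ such that $b_t=\mathbf 1+c_t$ is orthogonal to $\mathcal V_t$;
- a unit vector $d_t\perp\mathcal V_{t-1}$ with $\langle d_t,x_t\rangle\ne0$, or $d_t=0$ if $x_t\in\mathcal V_{t-1}$.

Both exist by (5.1). Answer the query using

$$
f_t(x)=\tfrac12(1-\langle b_0,x\rangle)^2
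+\tfrac12\sum_{i\le t}\big(\langle b_{i-1}-b_i,x\rangle^2+\langle d_i,x\rangle^2\big).
$$

At the end, pick $j\notin K_T$ and set

$$
f(x)=f_T(x)+\tfrac12\operatorname{dist}(x,\mathcal V_T+\mathbb Re_j)^2 .
$$

Every term added after time $t$ vanishes at $x_t$ together with its gradient. Hence $f$ is consistent with all answers.

A vector in the kernel of the Hessian has the form $v+\alpha e_j$ with $v\in\mathcal V_T$. The triangular conditions $\langle d_i,v\rangle=0$ force $v=0$, and the first term then forces $\alpha=0$. So $f$ is strictly convex.

We have $\nabla f((1-\lambda)e_j)=-\lambda\mathbf 1$. Thus $(1-\lambda)e_j$ is the unique minimizer of $F$, and $\min F\le\lambda$.

Since $\langle b_T,x_T\rangle=0$, the $T+1$ numbers $1-\langle b_0,x_T\rangle$ and $\langle b_{i-1}-b_i,x_T\rangle$ sum to one. Therefore

$$
F(x_T)-\min F\ge\frac1{2(T+1)}-\lambda\ge\frac1{4n}.
$$

The Hessian has norm at most $n+T(16n^3+1)+1\le9n^4$. We may take $R=1$ and $G=10n^4$, and the gap exceeds $\varepsilon GR$. ∎

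### 5.3. General nonlinear curvature hides the active subspace

We smooth a maximum of affine functions locally, as in [18].

*Proof of (c).* Let $a_1,\dots,a_n$ be independent and uniform on $(0,1)$, and let $j$ be an independent uniform index. Put

$$
\psi(x)=\max\{2(1-\langle\mathbf 1,x\rangle),\ a_1x_1,\dots,a_nx_n\}.
$$

Let $\psi_j$ be the same maximum without the piece $a_jx_j$. With $\tau=1/(400n^4)$ and $\sigma=\tau/2$, define

$$
f(x)=\min_y\Big\{\psi_j(y)+\frac{\|y-x\|^2}{2\tau}\Big\}+\frac\sigma2\|x\|^2 .
$$

Assumption 1.1 holds with $M=\sigma I$ and $\kappa=1+1/(\sigma\tau)$. Take $R=1$ and $G=3\sqrt n$. The event $\mathcal A=\{\min_ia_i\ge1/(10n)\}$ has probability at least $0.9$.

*The minimizer.* All pieces of $\psi_j$ vanish at $e_j$. Hence $\nabla f(e_j)=v+\sigma e_j$, where $v$ is the least-norm point in the convex hull of their slopes. We have $v_j\le0$. For $i\ne j$, optimality of $v$ gives $a_iv_i\ge\|v\|^2$, so $v_i\ge\|v\|^2$.

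On $\mathcal A$, each slope has inner product at most $-1/(10n)$ with $(n+1)e_j-\mathbf 1$. This vector has norm at most $2n$, so $\|v\|^2\ge1/(400n^4)=2\sigma$. For $x$ in the simplex, convexity gives

$$
f(x)-f(e_j)\ge\sum_{i\ne j}x_i(v_i-v_j-\sigma)\ge\sigma(1-x_j).
$$

Thus $e_j$ is the unique minimizer. Since $\sigma/2>\varepsilon GR$, a successful output must lie in the simplex and have $x_j>1/2$.

*What a call reveals.* Say that $i$ is *exposed* at $x$ if $a_ix_i\ge(1-1/n)\psi(x)$. By considering whether $\langle\mathbf 1,x\rangle\le1/2$, we see that $\psi$ is everywhere positive, and that $\psi\ge1/(20n^2)$ on $\mathcal A$.

On $\mathcal A$, an unexposed piece therefore lies more than $1/(20n^3)$ below $\psi(x)$. All pieces are $2\sqrt n$-Lipschitz. For any subfamily of pieces, the minimizing $y$ lies within $2\sqrt n\,\tau$ of $x$. Within that distance, the gap between $\psi$ and a piece changes by at most $8n\tau<1/(20n^3)$. Deleting unexposed pieces thus changes neither the value nor the gradient of the smoothed maximum at $x$.

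Consider a reference run in which each answer is computed from the first piece and the exposed pieces only. This run is independent of $j$. On $\mathcal A$, it agrees with the true run unless $j$ is exposed.

Given the exposures and exposed coefficients so far, the other $a_i$ are independent and uniform on intervals $(0,t_i)$, since only upper bounds on them have been learned. At a new query, first disclose the maximal piece and its value. This exposes at most one new index and preserves the same description of the others. Each remaining index is then exposed with probability at most $1/n$. A query therefore exposes at most two new indices on average.

After $T\le n/10$ queries, the probability that $j$ is exposed, or that the reference output is feasible with $x_j>1/2$, is at most $(2T+1)/n<0.3$. With probability at least $0.6$, the event $\mathcal A$ holds and the method fails. Averaging gives a fixed instance. ∎

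## 6. Scope of the results

The upper bounds concern oracle complexity in exact arithmetic. For a finite prior, each round is a computation on the list of candidates. That list has size exponential in $s$ in the sparse case, and we make no polynomial-time claim. The constants are large and have not been optimized. For nonquadratic $f$, the difference steps can be extremely small.

The output is a convex combination of candidates and need not be sparse. Algorithm 2.1 is not a Douglas–Rachford iteration. Theorem 5.1(b) bounds the total cost of deterministic methods and does not contradict the asymptotic statements in [1].

## 7. Conclusion

Under stable curvature, the number of gradients is controlled by the description length of a good solution, whatever the ambient dimension and the Hessian spectrum. For quadratic sparse problems at inverse-polynomial accuracy, an unknown support costs at most a logarithmic factor more than a known one. This gives a global form of the active-subspace principle, and it requires randomization.

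Two questions remain. One is whether, for quadratics, the factor $s\log(1/\varepsilon)$ can be replaced by $s+\log(1/\varepsilon)$. The other is which structured priors admit a polynomial-time implementation.

## Appendix A. Gaussian estimates

**Lemma A.1.** If $Y$ is a convex combination of $\chi^2_\ell/\ell$ variables, then $\mathbb P(Y>2)$ and $\mathbb P(Y<1/2)$ are each at most $e^{-\ell/11}$.

*Proof.* By Jensen's inequality, the moment generating function of $Y$ is at most that of $\chi^2_\ell/\ell$. The Chernoff bounds are $(2/e)^{\ell/2}$ and $(\sqrt e/2)^{\ell/2}$. ∎

The next lemma says that a function is nearly affine at most scales. It is a Gaussian form of an idea of Dorronsoro [19].

**Lemma A.2.** Let $\psi:\mathbb R^n\to\mathbb R$ be smooth and Lipschitz. Let $\zeta,z$ be independent standard Gaussian vectors, and let $h^2$ be independent and uniform on $\{2^{-1},\dots,2^{-J}\}$. Put $\zeta'=\sqrt{1-h^2}\,\zeta+hz$. Then

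$$
\mathbb E\Big(\frac{\psi(\zeta')-\psi(\zeta)}h-\big\langle\mathbb E[\nabla\psi(\zeta')\mid\zeta,h],z\big\rangle\Big)^2
\le\frac6J\,\mathbb E\|\nabla\psi(\zeta)\|^2 .
$$

*Proof.* Fix $h$ and put $\varrho=\sqrt{1-h^2}$. Let $\alpha_d$ be the squared norm of the degree-$d$ Hermite component of $\psi$, so that $\mathbb E\|\nabla\psi(\zeta)\|^2=\sum_dd\alpha_d$.

The difference quotient has second moment $2h^{-2}\sum_d(1-\varrho^d)\alpha_d$. By Gaussian integration by parts, the subtracted term is its orthogonal projection onto the functions linear in $z$. That term has second moment $\sum_dd\varrho^{2(d-1)}\alpha_d$. The mean squared error is therefore $\sum_{d\ge1}d\alpha_d\,k_d(h)$, where

$$
k_d(h)=\frac{2(1-\varrho^d)}{dh^2}-\varrho^{2(d-1)} .
$$

The first term of $k_d$ is at most $2/(1+\varrho)\le1+h^2$, and $\varrho^{2(d-1)}\ge1-(d-1)h^2$. Hence

$$
k_d(h)\le\min\{dh^2,\ 2/(dh^2)\}.
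$$

The sum of these bounds over $h^2=2^{-j}$ is at most $4\sqrt2<6$. Average over $j$. ∎
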